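# Beating the default class with a monomial is NP-hard: a short proof of the Nock–Nielsen theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen proved that, wherever the error of the default class lies in $(0,1/2)$, it is hard to find a monomial that recovers even a tiny fraction of the best possible improvement on it. Their proof applies three successive reductions to the PCP-based inapproximability of independent sets. We give a proof by one elementary reduction from Vertex Cover, with no PCP theorem and no gap amplification. It shows that deciding whether *any* improvement exists is NP-hard. The theorem follows, with uniform weights, and for every finite approximation ratio.

*Keywords:* Agnostic learning; Monomials; Default class; Vertex cover

## 1. Introduction

A *learning sample* $LS$ consists of $m$ distinct observations in $\{0,1\}^n$, each labelled positive or negative, with positive weights that sum to one. A *monomial* is a conjunction of literals, and $\mathcal M$ is the class of monomials. The error $err_h(LS)$ of $h\in\mathcal M$ is the weight of the examples that it misclassifies. Writing $w^+$ and $w^-$ for the weights of the two classes, put
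$$err_*(LS)=\min_{h\in\mathcal M}err_h(LS),\qquad \mu_*(LS)=\min\{w^+,w^-\}.$$
The second quantity is the error of the *default class*, the rule that always predicts the heavier label. Both constant rules are monomials, so $err_*(LS)\le\mu_*(LS)$.

Minimizing the error was shown to be NP-hard by Angluin and Laird [1] for monotone monomials, and by Kearns and Li [11] in general. Hardness of approximating the best accuracy came later, for all factors below $770/767$ [3], then $59/58$ [4], and finally $2$ [6]. The last bound persists when the algorithm may output a halfspace [7]. See ten Cate [5] for a recent classification of error minimization across classes of formulas.

These results leave room for an algorithm that always secures a very small share of the possible improvement $\mu_*(LS)-err_*(LS)$. Nock and Nielsen [12, Theorem 4] addressed that possibility. For every rational value of $\mu_*(LS)$ in $(0,1/2)$, and already for uniform weights, they ruled out a share $1/\rho$ with:

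- $\rho=n^K$, for any $K>0$, in polynomial time;
- $\rho=n^{\log^K n}$, for any $K>0$, in quasi-polynomial time;
- $\rho=2^{n^K}$, for some $K<1$, in sub-exponential time.

In each case the assumption is that NP has no algorithms of the corresponding kind. Their proof, the only earlier one we know, starts from the theorem of Håstad [9] and Zuckerman [13]. It encodes a graph as a sample, amplifies the gap by a product construction, and then adjusts $\mu_*(LS)$.

We observe that there is no need for a gap. An algorithm with any finite ratio must beat the default class whenever this can be done, so it suffices to make that yes/no question hard. In the samples of [12] the default class is negative, and the question is trivial: a monomial accepting exactly one positive example beats it. We make the default class *positive*. Beating it then requires rejecting something, and we can charge a fixed cost for doing so.

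Our vertex and edge examples are those of the classical reduction [1], up to complementing the variables, and they also form the first step of [12]. Adjusting the class weights with cancelling pairs is adapted from [12]. Shifting an objective until its sign is hard to determine is a folklore way to exclude all ratios. What we add is a realization of this shift for monomials, through the choice of the default class.

Section 2 recalls the model, Section 3 contains the whole proof, and Section 4 concludes. The Appendix, which the theorem does not need, treats samples whose default class is negative.

## 2. Agnostic approximation

Let $|I|=nm$ denote the size of an instance. The following notion is due to [12].

**Definition 1.** Let $\rho\ge1$. The class $\mathcal M$ is *$(f,\rho,\mu)$-approximable* if some algorithm running in time $O(f)$ returns, for every sample with $\mu_*(LS)=\mu$, a monomial $h$ such that
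$$err_h(LS)\le \frac1\rho\, err_*(LS)+\Big(1-\frac1\rho\Big)\mu. \tag{1}$$

The ratio $\rho$ may depend on the sample. Whatever its value, a monomial $h$ that satisfies (1) also satisfies
$$err_h(LS)<\mu\iff err_*(LS)<\mu. \tag{2}$$

A time bound is quasi-polynomial if it is $2^{\log^{O(1)}|I|}$, and QP is the corresponding deterministic class. It is sub-exponential if it is $2^{|I|^\gamma}$ with $0<\gamma<1$. For inputs of other problems we denote the length by $\ell$.

We identify an observation with the set of variables that it makes true. The literal $x$ thus rejects the sets that do not contain $x$, and $\neg x$ rejects those that do.

## 3. Main result

The only fact we import is the NP-completeness of Vertex Cover [8,10]: given a simple graph $G=(V,E)$ and an integer $k\ge0$, decide whether some set of at most $k$ vertices meets every edge. We assume $k<|E|$, as otherwise the answer is yes.

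### 3.1. The reduction: A fixed cost for rejecting

Fix a rational $\mu\in(0,1/2)$ and write $\mu=a/(a+b)$ with integers $0<a<b$. Put
$$t=|V|+|E|,\qquad r=|E|-k-1,\qquad q=at-|E|,\qquad p=(b-a)t-|V|+k+1.$$
These integers are nonnegative. The variables are the vertices of $G$, together with the new variables written $y$ and $z$ below. Every pair has its own $y$, and every example that shows a $z$ has its own $z$.

| Role | Number | Negative example | Positive example |
|---|---|---|---|
| edges | one for each $uv\in E$ | $\{u,v\}$ | |
| vertices | one for each $v\in V$ | | $\{v\}$ |
| fixed cost | $r$ | | $V\cup\{z\}$ |
| pairs | $q$ | $\{y\}$ | $\{y,z\}$ |
| filler | $p$ | | $\{z\}$ |

All observations are distinct, and we weight them uniformly. There are $|E|+q=at$ negative examples and $|V|+r+q+p=bt$ positive ones. Hence $\mu_*(LS)=\mu$, and the default class makes $at$ mistakes. The sample is built in polynomial time, and
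$$n=bt+q\le m=(a+b)t. \tag{3}$$

**Lemma 2.** *We have $err_*(LS)<\mu$ if and only if $G$ has a vertex cover of size at most $k$.*

*Proof.* A monomial has error below $\mu$ exactly when it makes at most $at-1=k+r+q$ mistakes.

Let $C$ be a vertex cover with $|C|\le k$. The monomial $\bigwedge_{v\in C}\neg v$ errs only on the examples $\{v\}$ with $v\in C$, the $r$ fixed-cost examples, and the $q$ examples $\{y\}$. This makes at most $k+r+q$ mistakes.

Conversely, let $h$ make at most $k+r+q$ mistakes.

1. Each variable lies in at most $r+1\le t$ positive examples. An unnegated literal would therefore reject at least $bt-t\ge at$ positive examples, which is too many. So all literals of $h$ are negated. Let $C$ be the set of vertices that occur in $h$.
2. If $h$ accepts $\{y,z\}$, then it also accepts $\{y\}$. So it errs at least once in each of the $q$ pairs, and at most $k+r$ times elsewhere.
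3. Since $k+r<|E|$, it rejects some edge. Thus $C\neq\emptyset$, and $h$ errs on all $r$ fixed-cost examples.

This leaves at most $k$ mistakes on vertices and edges. These mistakes are exactly the vertices of $C$ and the edges disjoint from $C$. Adding one endpoint of each such edge to $C$ gives a vertex cover of size at most $k$. ∎

### 3.2. Consequences

**Theorem 3** (Hardness for every ratio). *Let $\mu\in(0,1/2)\cap\mathbb Q$, and let $\rho\ge1$ be any real-valued function of the sample. Then $\mathcal M$ is not $(f,\rho,\mu)$-approximable:*

- *for any polynomial $f$, unless $\mathrm{NP}=\mathrm P$;*
- *for any quasi-polynomial $f$, unless $\mathrm{NP}\subseteq\mathrm{QP}$;*
- *for $f=2^{|I|^\gamma}$ with some $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\ell^\eta})$ for every $\eta>0$.*

*All three statements hold already for uniformly weighted samples.*

*Proof.* Let $L\in\mathrm{NP}$. Reduce an input of length $\ell$ to Vertex Cover, and build the sample of Section 3.1. For large $\ell$ its size is at most $\ell^c$, where $c$ depends only on $L$ and $\mu$. Run the supposed algorithm, and accept if the monomial it returns has error below $\mu$. By (2) and Lemma 2, this decides $L$ in time $\ell^{O(1)}+O(f(\ell^c))$.

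The first two statements follow. For the third, take $L\in\mathrm{NP}\setminus\mathrm{DTIME}(2^{\ell^\eta})$ and $\gamma=\eta/(2c)$. ∎

The choices $\rho=n^K$, $n^{\log^K n}$ and $2^{n^K}$ give the three items of [12, Theorem 4].

Nock and Nielsen allow time to be measured in various parameters of the instance. Since our sample has linearly many variables and examples, we can also give explicit sub-exponential bounds in each of the natural measures.

**Corollary 4.** *Let $\mu$ and $\rho$ be as in Theorem 3, and let $0<\eta<1$ be arbitrary. If $\mathcal M$ is $(f,\rho,\mu)$-approximable with $f=2^{(n+m)^\eta}|I|^{O(1)}$ or with $f=2^{|I|^{\eta/2}}$, then Vertex Cover and 3-SAT can be solved in time $2^{O(\ell^\eta)}$.*

*Proof.* By (3), both bounds are $2^{O(t^\eta)}$, where $t=|V|+|E|$. The textbook reduction from 3-SAT to Vertex Cover [8] maps $u$ variables and $c$ clauses to a graph with $2u+3c$ vertices and $u+6c$ edges, so $t=O(\ell)$ there as well. ∎

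These ranges of exponents are best possible. An optimal monomial can be found by trying all monomials. It can also be found by trying, for each subset of the examples, the conjunction of all literals true on that subset. The faster search takes time $2^{O(\min\{n,m\})}|I|^{O(1)}\le 2^{O(\sqrt{|I|})}$.

## 4. Conclusion

The Nock–Nielsen theorem follows from the NP-completeness of Vertex Cover alone, and it holds for every ratio. The proof rests on an asymmetry of monomials: one can always accept a single example and nothing else, but one cannot in general reject a single example and nothing else. The trivial ratio $2^n$, noted in [12] for a negative default class, therefore has no polynomial-time counterpart for a positive one unless $\mathrm{NP}=\mathrm P$.

## Appendix A. When the default class is negative

The statement of [12, Theorem 4] does not say which class is heavier, but the samples in its proof have $w^+=\mu$. For completeness, we give a short argument for this restricted family too. Raising a gap to the power $d$ is the idea of [12]. We use $d$-element sets in place of its product, so that one injection replaces the normalization of monomials.

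**Proposition 5.** *Let $\mu\in(0,1/2)\cap\mathbb Q$. On uniformly weighted samples with $w^+=\mu$, the first two statements of Theorem 3 hold with $\rho=n^K$ and $\rho=n^{\log^K n}$ respectively, for every $K>0$. The third holds with $\rho=2^{n^K}$ and $f=(m2^{n^K})^{O(1)}$, for some $K\in(0,1)$.*

On this family the last time bound cannot be replaced by $2^{|I|^\gamma}$. If $m\le2^{n^K}$, accepting a single positive example achieves ratio $2^{n^K}$. Otherwise exhaustive search is quasi-polynomial in $m$.

### A.1. The sample

Call the *gain* $g(h)$ the number of positive examples that $h$ accepts minus the number of negative ones, and let $g_*$ be its maximum. With uniform weights and $w^+=\mu$ we have $err_h(LS)=\mu-g(h)/m$, so (1) reads $g(h)\ge g_*/\rho$. The sets accepted by a monomial form an interval $[A,B]=\{Z:A\subseteq Z\subseteq B\}$.

Keep $\mu=a/(a+b)$. Let $G$ have $n$ vertices, at least one edge, and independence number $\alpha$. Let $d\ge1$ be an integer, put $T=n^{d+1}$, and assume that
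$$bT\le2^{n-d-3}. \tag{4}$$
The variables are the vertices. The sample has two parts.

- *Core.* The independent $d$-sets are positive, and the non-independent $(d+1)$-sets are negative. Call their numbers $c^+$ and $c^-$. Both are at most $T$.
- *Padding.* Fix a set $W$ of $d+2$ vertices that contains an edge, and list its supersets in lexicographic order of their indicator vectors. The first $P=aT-c^+$ of even size are positive, and the first $Q=bT-c^-$ of odd size are negative. (This is the familiar Thue–Morse pattern.)

There are enough supersets by (4), and $0\le P\le aT\le Q$. The sample has distinct observations and $w^+=\mu$, and it is built in time $n^{O(d)}$.

**Lemma 6.** $\binom\alpha d\le g_*\le\binom\alpha d+1$.

*Proof.* If $J$ is a maximum independent set, then $[\emptyset,J]$ has gain $\binom\alpha d$. For the upper bound, fix an interval $[A,B]$.

*The core contributes at most $\binom\alpha d$.* Let $J$ now be a maximal independent subset of $B$. At most $\binom\alpha d$ positive examples lie inside $J$. Any other accepted positive example $Z$ of the core has a vertex outside $J$, and by maximality this vertex has a neighbour $u\in J$. Choose one such $u$. Then $u\notin Z$, and $Z\cup\{u\}$ is an accepted negative example, all of whose edges contain $u$.

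This map is injective. Indeed, if $Z\cup\{u\}=Z'\cup\{u'\}$, then an edge of this set contains both $u$ and $u'$. As $J$ is independent, $u=u'$, and so $Z=Z'$. The positive examples not inside $J$ are therefore cancelled.

*The padding contributes at most $1$.* In lexicographic order, an interval with more than one member splits into consecutive pairs that differ only in its last free variable. The two sets in a pair have opposite parities. Hence the first $2P$ supersets of $W$ are the $P$ positive padding examples and $P$ of the negative ones. Those among them that are accepted form an initial segment of $[A\cup W,B]$, so they cancel in pairs with at most one left over. The remaining padding is negative. ∎

### A.2. Proof of Proposition 5

Here, and only here, we use a consequence of the PCP theorem [2]. There is $\delta>0$ such that every $L\in\mathrm{NP}$ reduces in polynomial time to pairs $(G,s)$, with $s$ a positive integer, where $\alpha\ge n^\delta s$ for members of $L$ and $\alpha\le s$ for non-members. Taking $n$ disjoint copies of $G$ and halving $\delta$, we may assume $s\ge\sqrt n$. Edgeless graphs and graphs of bounded order are handled directly.

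Suppose that $d\le\sqrt n$ and $n^{\delta d}>2\rho$. Then (4) holds for large $n$. Let $h$ be the output of the supposed algorithm on the sample above. For non-members, Lemma 6 gives $g(h)\le\binom sd+1\le2\binom sd$. For members,
$$g(h)\ge\frac1\rho\binom\alpha d\ge\frac1\rho\Big(\frac\alpha s\Big)^d\binom sd>2\binom sd .$$
So one call to the algorithm, with $n^{O(d)}$ further steps, decides $L$. The following choices of $d$ meet both conditions for large $n$.

- For $\rho=n^K$, take a constant integer $d>K/\delta$. The total time is polynomial.
- For $\rho=n^{\log^K n}$, take $d=\lceil\log n\rceil^{\lceil K\rceil+1}$. The total time is quasi-polynomial.
- Let $L\in\mathrm{NP}\setminus\mathrm{DTIME}(2^{\ell^\eta})$, with $n\le\ell^c$ for large $\ell$. Take a rational $K$ with $0<K<\min\{1/2,\eta/c\}$, and $d=\lceil n^K\rceil$. The total time is $\ell^{O(1)}+2^{O(n^K\log n)}=O(2^{\ell^\eta})$, a contradiction. ∎
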